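# The Privacy Cost of Publishing Every Group Trade-off in Linear and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for fair regression minimize a weighted sum of group losses, but the right weights are seldom known in advance. We ask how many records per group are needed to publish, under $\rho$-zCDP, an $\alpha$-optimal model for *every* choice of weights. We study linear predictors confined to a ball of radius $R$ in $\mathbb R^P$, with features of norm at most one, a fixed smooth convex loss, $P\ge\alpha^{-7}$, and between $C\log(1/\alpha)$ and $P$ disjoint groups. One model costs $O(\sqrt{P/\rho}/\alpha)$ records. The cost of all of them is governed by the complex singularities of the loss. For least squares it has the same order as the cost of one. For the Huber loss induced by gradient clipping, it is $\tilde\Theta(\sqrt{P/\rho}/\alpha^2)$ whenever clipping can occur. Logistic regression has a sharp threshold at $R=\pi$: the overhead is constant below $\pi$ and polynomial above it, and the exponent of $1/\alpha$ is $2-\Theta(1/R)$ for large $R$.

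## 1 Introduction

Alabi & Wiggins (2023) train private linear and logistic models under constraints on the losses of $K$ groups. Their first stage privatizes second moments of the data, and their second runs clipped gradient descent on a Lagrangian. They also propose calling linear optimization oracles over a grid. Their guarantees concern one optimization problem at a time. So does their $(\epsilon,\delta)$ lower bound of $\Omega(\sqrt P/(\epsilon\alpha))$ records, which uses a linear loss with $P=K$.

A curator who wants to leave the trade-off between groups to others must publish a model for each point of the grid. *Can the sample size that pays for one model pay for the whole grid?* For least squares it can, since noisy sufficient statistics describe each group's entire loss function. One might expect the same of the other two losses in that paper, clipped least squares and logistic regression. Both are convex, Lipschitz and smooth.

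We show that this expectation fails. What matters is whether the derivative of the scalar loss is a convergent power series over the range of possible predictions. The logistic derivative has poles at $\pm i\pi$, which gives the threshold $R=\pi$. Clipping puts a singularity on the real line, which gives the worst possible exponent.

The closest upper bounds come from private multiplicative weights for convex minimization (Ullman, 2015; Ghazi et al., 2024). After discretizing features and weights, the latter gives $\tilde O(\mathrm{poly}(K)\sqrt P/(\epsilon\alpha^2))$ records for our task. We improve the exponent of $1/\alpha$ for analytic losses, and show that it cannot be improved for any non-analytic loss in our class.

**Our contributions, in the regime stated in the abstract, are:**

- A classification of smooth convex losses by whether the exponent of $1/\alpha$ is $1$, strictly between $1$ and $2$, or $2$ (Theorem 3.1). It omits boundary cases, and its general lower bounds hold along a sequence $\alpha\to0$.
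- Explicit bounds for the squared, Huber and logistic losses, valid for all small $\alpha$ (Theorem 3.2).
- A lower bound for zCDP and $(\epsilon,\delta)$-DP that uses only the given loss, the Euclidean ball, and one group with sensitive data (Theorem 5.1).

## 2 Background and Problem Formulation

**Setup.** The decision set is $B=\{\theta\in\mathbb R^P:\|\theta\|\le R\}$. A record $(x,y)$ has $\|x\|\le1$ and loss $\phi_y(\langle x,\theta\rangle)$. The *link* $\phi_y:[-R,R]\to\mathbb R$ is convex with derivative $\psi_y$. For some $\beta$ and all $y$, we assume that $|\phi_y|,|\psi_y|\le\beta$ and that $\psi_y$ is $\beta$-Lipschitz. We also assume $\psi_{y_0}(0)\ne0$ for some label $y_0$, since otherwise $\theta=0$ is always optimal.

There are $K$ disjoint groups with public sizes, and $L_k(\theta)$ is the average loss in group $k$. Neighboring datasets differ by replacing one record within a group. Constants $c,C>0$ may change between occurrences. They depend only on the link, on $R$, and on the fixed parameters $p,\gamma$ below.

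**Privacy.** An algorithm is $\rho$-zCDP if, for all $a>1$, its outputs on neighbors have order-$a$ Rényi divergence at most $a\rho$. Gaussian noise of variance $S^2/(2\rho)$ makes a statistic of $\ell_2$-sensitivity $S$ satisfy $\rho$-zCDP. Budgets add under composition, and $\epsilon$-DP implies $\epsilon^2/2$-zCDP (Bun & Steinke, 2016). We take $\rho\le1$ throughout.

**Definition 2.1** (Frontier). *An **$\alpha$-frontier** is a map $\hat\theta$ from the probability simplex in $\mathbb R^K$ to $B$ such that, for every $\lambda$,*
$$\sum_k\lambda_kL_k(\hat\theta(\lambda))\le\min_{\theta\in B}\sum_k\lambda_kL_k(\theta)+\alpha .$$
*Let $n^*$ be the least $n$ such that, whenever all groups have at least $n$ records, some $\rho$-zCDP algorithm outputs a map into $B$ that is an $\alpha$-frontier with probability at least $9/10$ on every dataset. Define $\Gamma$ by*
$$n^*=\Gamma\sqrt{P/\rho}.$$

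For a single $\lambda$, noisy gradient descent gives $O(1/\alpha)$ in place of $\Gamma$ for every link (Bassily et al., 2014).

**Three losses.**

- *Squared:* $\psi_y(t)=2(t-y)$, with $y\in[-1,1]$.
- *Huber:* the same derivative, clipped to $[-\Delta,\Delta]$ for a fixed $\Delta>0$.
- *Logistic:* $\psi_y(t)=\frac12\tanh(t/2)-\frac y2$, with $y=\pm1$.

**Remark.** For unit-norm features, least squares with per-example gradient clipping follows the gradient of the Huber loss (Song et al., 2021). Requiring unit norms does not weaken our lower bounds beyond constants when $\rho\le1/4$. To see this, replace each $x$ by the two vectors $(x,\pm\sqrt{1-\|x\|^2})$. By convexity, zeroing the new coordinate of $\theta$ increases no group loss, and the duplication multiplies $\rho$ by at most four.

## 3 Singularities of the Link & Its Spectrum on the Cube

### 3.1 Main Results

In both theorems, $\alpha$ is sufficiently small, $P\ge\alpha^{-7}$, and $C\log(1/\alpha)\le K\le P$. We say that the link *extends to* an open set $U\subseteq\mathbb C$ if all the $\psi_y$ extend holomorphically to $U$ with a common bound.

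**Theorem 3.1.** *Every link satisfies $c/\alpha\le\Gamma\le C/\alpha^2$. Moreover:*

1. *If the link extends to a neighborhood of the disc $|z|\le R$, then $\Gamma=\Theta(1/\alpha)$.*
2. *If some $\psi_y$ has no holomorphic extension to the disc $|z|<R$, then for some $p>1$ we have $\Gamma\ge\alpha^{-p}$ along a sequence $\alpha\to0$.*
3. *If the link extends to a neighborhood of $[-R,R]$, then $\Gamma=O(\alpha^{-p})$ for some $p<2$.*
4. *If some $\psi_y$ is not real-analytic on $(-R,R)$, then for every $p\in(1,2)$ we have $\Gamma\ge\alpha^{-p}$ along a sequence $\alpha\to0$.*

**Theorem 3.2.** *The following bounds hold for all small $\alpha$, with a constant $p(R)>\max\{1,\frac{2R}{R+2\pi}\}$ in the last row.*

| Loss | Lower bound on $\Gamma$ | Upper bound on $\Gamma$ |
|---|---|---|
| Squared, or Huber with $\Delta\ge2(R+1)$ | $c/\alpha$ | $C/\alpha$ |
| Huber with $\Delta<2(R+1)$ | $c\,\alpha^{-2}/\log^{9/2}(1/\alpha)$ | $C\alpha^{-2}$ |
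| Logistic, $R<\pi$ | $c/\alpha$ | $C/\alpha$ |
| Logistic, $R=\pi$ | $c/\alpha$ | $C\log(1/\alpha)/\alpha$ |
| Logistic, $R>\pi$ | $\alpha^{-p(R)}$ | $C\alpha^{-2R/(R+\pi)}$ |

### 3.2 Probing the Link on the Boolean Cube

A *probe with margin $\gamma\in(0,1)$* consists of a label $y$, reals $t_0$ and $r\ge0$ with $|t_0|+r\le(1-\gamma)R$, and integers $d\ge1$ and $0\le m\le d$. Let $s$ be uniform on $\{\pm1\}^d$ and let $\bar s=\frac1d\sum_js_j$. The probe's multiplicity and coefficient are
$$J=\binom dm,\qquad \nu=\mathbb E\big[\psi_y(t_0+r\bar s)\,s_1\cdots s_m\big].$$
Thus $s\mapsto\psi_y(t_0+r\bar s)$ has $J$ Fourier coefficients at level $m$, all equal to $\nu$.

**Definition 3.3.** *For $p>1$, the link is **$p$-hard** if there are $\gamma,\zeta>0$ and probes with margin $\gamma$ and arbitrarily large $d$ such that $J|\nu|^p\ge e^{\zeta d}$.*

**Lemma 3.4.** *(a) If some $\psi_y$ is not real-analytic on $(-R,R)$, the link is $p$-hard for every $p\in(1,2)$.*

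*(b) If some $\psi_y$ has no holomorphic extension to $|z|<R$, the link is $p$-hard for some $p>1$.*

The proof is in Appendix B.

## 4 A Two-Stage Release of All Group Losses

An *$(A,\eta)$-approximation* of the link is a family of series $q_y(t)=\sum_ja_{y,j}t^j$ such that
$$|\psi_y-q_y|\le\eta\ \text{ on }[-R,R],\qquad \sum_j\bar a_jR^j\le A,\qquad\text{where }\bar a_j=\sup_y|a_{y,j}|.$$
Omitting terms with $\bar a_j=0$, define
$$\mathbf a(x,y)=\bigoplus_ja_{y,j}(R^j/\bar a_j)^{1/2}x^{\otimes j},\qquad \mathbf b(u)=\bigoplus_j(\bar a_j/R^j)^{1/2}u^{\otimes j}.$$
For $u\in B$, both vectors have norm at most $\sqrt A$, and their inner product is $q_y(\langle x,u\rangle)$.

We run the following two stages separately on each group, writing $n$ for its size and $L$ for its loss. Let $c_1$ be a small constant and let $\tau=c_1\min\{\alpha,\alpha^2/\eta^2\}$.

**Stage 1: Subspace Estimation.**

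1. With budget $\rho/3$, add symmetric Gaussian noise to $\Sigma=\frac1n\sum_ix_ix_i^T$.
2. Let $V$ be spanned by the noisy matrix's eigenvectors with eigenvalue above $\tau/2$. Let $\mathcal N$ be a smallest $c_1\alpha$-net of $V\cap B$.

**Stage 2: Gradients and Values on the Subspace.**

1. With budget $\rho/3$, add Gaussian noise to $\frac1n\sum_ix_i\mathbf a(x_i,y_i)^T$, restricted to the finite-dimensional span of $\mathbf b(\mathcal N)$. Call the result $\tilde M$.
2. Form all averages of $\lceil(c_1\alpha)^{-2}\rceil$ functions $u\mapsto h(\langle x,u\rangle)$. Here $x$ comes from a smallest $c_1\alpha$-net of the unit ball of $V$, and $h$ from a smallest $c_1\alpha$-net of $\{\phi_y\}$ in the supremum norm.
3. With budget $\rho/3$, select one such average $\tilde L_0$ by the exponential mechanism with score $-\max_{\mathcal N}|\tilde L_0-L|$.
4. Publish $\tilde L(\theta)=\tilde L_0(u)+\langle\tilde M\mathbf b(u),v\rangle$. Here $v$ is the projection of $\theta$ on $V^\perp$, and $u\in\mathcal N$ is nearest to $\theta-v$.

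**Theorem 4.1.** *The scheme is $\rho$-zCDP. Suppose $\eta\le\beta$, $\alpha\le1/2$, $P\ge\alpha^{-7}$, $K\le P$, and each group has at least*
$$C\sqrt{P/\rho}\,\Big(\frac{1+A}{\alpha}+\frac{\eta^2}{\alpha^2}\Big)$$
*records. Then, with probability at least $9/10$, $|\tilde L_k-L_k|\le\alpha/3$ on $B$ for all $k$.*

*Proof.* A record enters three releases, each with budget $\rho/3$, which proves privacy. Each probabilistic estimate below can be taken to fail with probability at most $1/(30K)$. Note that $n\sqrt\rho\ge C'\sqrt P/\tau$, where $C'$ is as large as we wish.

*Subspace.* The Stage 1 noise has operator norm $O(\sqrt P/(n\sqrt\rho))\le\tau/4$. Since $\operatorname{tr}\Sigma\le1$,
$$\dim V\le4/\tau,\qquad v^T\Sigma v\le\tau\|v\|^2\quad(v\in V^\perp).$$
Hence $\log|\mathcal N|=O(\tau^{-1}\log(1/\alpha))=O(P)$.

*Linearization.* Let $G(u)=\frac1n\sum_iq_{y_i}(\langle x_i,u\rangle)x_i$. Expand $L$ to first order at $\theta-v$, move the base point to $u$, and replace $\psi_y$ by $q_y$. Using Cauchy–Schwarz for the last step,
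$$|L(\theta)-L(u)-\langle G(u),v\rangle|\le\tfrac12\beta R^2\tau+\beta(1+R)c_1\alpha+\eta R\sqrt\tau=O(\sqrt{c_1}\,\alpha).$$

*Gradients.* The matrix in Stage 2 has sensitivity $2\sqrt A/n$. So $\tilde M\mathbf b(u)-G(u)$ is a spherical Gaussian with standard deviation $O(A/(n\sqrt\rho))$ per coordinate. Its largest norm over $\mathcal N$ is $O(A\sqrt P/(n\sqrt\rho))\le c_1\alpha$.

*Values.* Sample $\lceil(c_1\alpha)^{-2}\rceil$ records from the group. By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991), their average loss has expected uniform error $O(c_1\alpha)$ on $B$. Projecting their features on $V$ and rounding shows that some candidate has error $O(c_1\alpha)$ on $\mathcal N$.

Bounded Lipschitz functions on an interval have $c_1\alpha$-nets of size $e^{O(1/\alpha)}$. The logarithm of the number of candidates is therefore $O(\alpha^{-2}\tau^{-1}\log(1/\alpha))$. The score has sensitivity $2\beta/n$, so selection adds error
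$$O\Big(\frac{\alpha^{-2}\tau^{-1}\log(1/\alpha)+\log K}{n\sqrt\rho}\Big)\le c_1\alpha,$$
where we used $\sqrt P\ge\alpha^{-7/2}$. For small $c_1$, the errors total at most $\alpha/3$. $\square$

Minimizing $\sum_k\lambda_k\tilde L_k$ to within $\alpha/3$ gives an $\alpha$-frontier. The same release solves every feasible constrained group-objective problem of Alabi & Wiggins (2023) whose $f,g$ are $1$-Lipschitz in $\ell_\infty$: minimize $f(\tilde L)$ to within $\alpha/3$, subject to $g(\tilde L)\le\alpha/3$.

*Proof of the upper bounds in Theorem 3.1.* The choice $q_y=0$, $\eta=\beta$ gives $\Gamma=O(\alpha^{-2})$. In part 1, Cauchy's estimates give $A=O(1)$ with $\eta=0$.

In part 3, Bernstein's approximation theorem gives polynomials of degree $\ell$ with $\eta\le Ce^{-c\ell}$. They are uniformly bounded on $[-R,R]$. Fact B.2 and Cauchy's estimates on $|z|=2R$ then give $A\le Ce^{C\ell}$. Take $\ell$ to be a small constant multiple of $\log(1/\alpha)$. $\square$

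## 5 Lower Bounds

The hard instance hides a Gaussian $J\times D$ matrix in one group, with $D\approx P$. Each record carries one noisy linear measurement of it. The other groups let us cancel the predictable part of the gradient at any vertex of a cube. A near-optimal model must then correlate with the remaining part, which exposes the matrix.

### 5.1 A Lower Bound from One Probe

**Theorem 5.1.** *For each $\gamma\in(0,1)$ there are $c_0,c>0$ such that the following holds. Take a probe with margin $\gamma$ and $J|\nu|\ge\gamma$. Suppose that each group has $n$ records and*
$$\alpha\le c_0|\nu|/\sqrt d,\qquad K\ge2d+3,\qquad P\ge\max\{2d+2,\alpha^{-2}\},\qquad n\ge\alpha^{-2}.$$
*If a $\rho$-zCDP algorithm outputs an $\alpha$-frontier with probability at least $9/10$ on every dataset, then*
$$n\ge c\,\frac{J|\nu|}{\alpha\sqrt d}\sqrt{P/\rho}.$$
*The same holds for $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le c_0/n$, with $\epsilon^2$ in place of $\rho$.*

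*Proof.* Write $\mathbb R^P=\mathbb R^{d+1}\times\mathbb R^D$, so that $D\ge P/2$. For $s,a\in\{\pm1\}^d$, put
$$x(s)=R^{-1/2}\big(\sqrt{|t_0|},\sqrt{r/d}\,s\big),\qquad u(a)=R^{1/2}\big(\operatorname{sign}(t_0)\sqrt{|t_0|},\sqrt{r/d}\,a\big).$$
Then $\|x(s)\|^2\le1-\gamma$, $\|u(a)\|^2\le(1-\gamma)R^2$, and $\langle x(s),u(a)\rangle=t_0+r\langle s,a\rangle/d$.

Let $\chi(s)=J^{-1/2}(\prod_{j\in S}s_j)_{|S|=m}$. This is a unit vector, and for uniform $s$,
$$\mathbb E[\chi(s)\chi(s)^T]=I/J,\qquad \mathbb E\big[\psi_y(\langle x(s),u(a)\rangle)\chi(s)\big]=\nu\chi(a).\tag{1}$$

**The sensitive group.** Let $Z\in\mathbb R^{J\times D}$ have independent standard Gaussian entries, and let $z_a=Z^T\chi(a)$. For $N\le n$ chosen below, draw independent uniform $s_i$ and $\xi_i\sim\mathcal N(0,I_D)$, and set
$$w_i=Z^T\chi(s_i)+\xi_i,\qquad i=1,\dots,N.\tag{2}$$
Let $\bar w_i$ be $w_i$ clipped to norm $2\sqrt D$, and let $b=\sqrt\gamma/2$. Group 1 contains $N$ records with label $y$ and features $(x(s_i),b\bar w_i/\sqrt D)$, which have norm at most one. Its other records have zero features. So $L_1=(N/n)F+\text{const}$, where $F$ is the average loss of the first $N$ records.

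Let $\theta_a=(u(a),0)$ and $g_a=\mathbb E_s[\psi_y(\langle x(s),u(a)\rangle)x(s)]$. The vector $g_a$ is not random, and $\|g_a\|\le\beta$. Define $e_a$ by
$$\nabla F(\theta_a)=\big(g_a,\ b\nu z_a/\sqrt D\big)+e_a.$$
Without clipping, the summands of this gradient are independent given $Z$. By (1), their conditional mean is the first term, and they have bounded second moments. The Gaussian Poincaré inequality gives $\mathbb E\|w_i-\bar w_i\|^2\le\operatorname{Var}\|w_i\|\le2$. Therefore
$$\mathbb E\|e_a\|\le C(N^{-1/2}+D^{-1/2}).\tag{3}$$

**The steering groups.** Let $b_0=\min\{1,|\psi_{y_0}(0)|/(2\beta R)\}$. For each of the first $d+1$ coordinate vectors $\mathbf e$ and each sign, create a group of copies of $(\pm b_0\mathbf e,y_0)$. At any point of $B$, the two groups have gradients along $\mathbf e$, of opposite signs and of norm at least $b_0|\psi_{y_0}(0)|/2$. Any further groups are fixed arbitrarily and get weight zero.

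Hence some nonnegative combination $S_a$ of the steering losses, of total weight $O(\sqrt d)$, satisfies $\nabla S_a(\theta_a)=-(N/n)(g_a,0)$. Let $\lambda_a$ be the normalized weight vector of $L_1+S_a$. It is not random. Let $\hat v_a$ be the last $D$ coordinates of $\hat\theta(\lambda_a)$, and define
$$T=2^{-d}\sum_a\langle z_a,\hat v_a\rangle.$$

**Accuracy makes $|T|$ large.** If the algorithm succeeds, then $\hat\theta(\lambda_a)$ minimizes $H_a=F+(n/N)S_a$ to within $\alpha'=C_1\sqrt d\,\alpha n/N$, for a constant $C_1$. Since $\nabla H_a(\theta_a)=(0,b\nu z_a/\sqrt D)+e_a$, convexity gives
$$H_a(\hat\theta(\lambda_a))-H_a(\theta_a)\ge b\nu\langle z_a,\hat v_a\rangle/\sqrt D-2R\|e_a\|.\tag{4}$$

For $0<\kappa\le\sqrt\gamma R$, let $v_a=-\kappa\operatorname{sign}(\nu)z_a/\|z_a\|$. The point $(u(a),v_a)$ lies in $B$, and $S_a$ ignores the last $D$ coordinates. Smoothness gives
$$H_a(u(a),v_a)-H_a(\theta_a)\le-b\kappa|\nu|\frac{\|z_a\|}{\sqrt D}+R\|e_a\|+Q_a,\tag{5}$$
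where $Q_a=\frac{\beta b^2}{2ND}\sum_i\langle w_i,v_a\rangle^2$.

Given $s_i$, the vector $w_i$ equals $\langle\chi(s_i),\chi(a)\rangle z_a$ plus an independent centered Gaussian of covariance at most $2I$. So (1) gives $\mathbb EQ_a\le\frac12\beta b^2\kappa^2(1/J+2/D)$.

Combine (4) and (5) and average over $a$. On success,
$$b\nu T/\sqrt D\le-b\kappa|\nu|+\alpha'+\mathcal E,\tag{6}$$
where $\mathcal E$ is the average over $a$ of $3R\|e_a\|+Q_a+b\kappa|\nu|\,\big|1-\|z_a\|/\sqrt D\big|$. We have $\mathbb E\big|1-\|z_a\|/\sqrt D\big|\le\sqrt{2/D}$ and $1/J\le|\nu|/\gamma$. With (3), this yields
$$\mathbb E\mathcal E\le C_2\big(N^{-1/2}+D^{-1/2}+\kappa^2|\nu|\big),$$
where $C_2$ does not depend on $\kappa$.

Fix $\kappa$ with $C_2\kappa\le b/80$. Set $C_3=\max\{1,4C_1/(b\kappa)\}$ and
$$N=\big\lceil C_3\sqrt d\,\alpha n/|\nu|\big\rceil .$$
Then $\alpha'\le b\kappa|\nu|/4$, and $N\le n$ if $c_0\le1/C_3$. The hypotheses also give
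$$N\ge\frac{\alpha n}{|\nu|}\ge\frac1{c_0\nu^2},\qquad D\ge\frac1{2c_0^2\nu^2}.$$
For small $c_0$, it follows that $\mathbb E\mathcal E\le b\kappa|\nu|/40$. By Markov's inequality and (6), $|T|\ge\kappa\sqrt D/2$ with probability at least $4/5$. Thus
$$\mathbb ET^2\ge\kappa^2D/5.\tag{7}$$

**Privacy keeps $|T|$ small.** Let $\hat Z=2^{-d}\sum_a\chi(a)\hat v_a^T$. It is a private function of the pairs $(s_i,w_i)$, and $T=\langle\hat Z,Z\rangle$. Bessel's inequality gives $\|\hat Z\|_F^2\le R^2/J$. By Lemma A.1,
$$\mathbb ET^2\le R^2+2N\delta R^2D+\frac{3\epsilon NR}{J}\sqrt{\mathbb ET^2},$$
where $(\epsilon,\delta)$ stands for $(\sqrt\rho,0)$ under zCDP.

Since $D\ge1/(2c_0^2\beta^2)$ and $N\delta\le c_0$, the first two terms total at most $\kappa^2D/10$ for small $c_0$. With (7), this forces $N\ge cJ\sqrt D/\epsilon$. Finally, $N\le2C_3\sqrt d\,\alpha n/|\nu|$, which proves the theorem. $\square$

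We apply the theorem with $n=\max\{n^*,\lceil\alpha^{-2}\rceil\}$. In each application below, the resulting bound exceeds $\lceil\alpha^{-2}\rceil$, so it is a bound on $n^*$.

### 5.2 From Probes to Exponents

**Corollary 5.2.** *Take a probe from Definition 3.3 with $d$ large enough, and let*
$$J^{-1/p}\le\alpha\le J^{-1/p}e^{\zeta d/(2p)}.$$
*If $P\ge\alpha^{-2}$ and $K\ge C\log(1/\alpha)$, then $\Gamma\ge\alpha^{-p}$.*

*Proof.* We have $\alpha\le|\nu|e^{-\zeta d/(2p)}$ and $|\nu|\le\beta$, so $d=O(\log(1/\alpha))$. Also $J|\nu|\ge\beta^{1-p}e^{\zeta d}\ge\gamma$. Theorem 5.1 applies and gives
$$\Gamma\ge cJe^{\zeta d/(2p)}/\sqrt d\ge2J\ge2\alpha^{-p}.\qquad\square$$

*Proof of the lower bounds in Theorem 3.1.* Parts 2 and 4 follow from Lemma 3.4 and Corollary 5.2. For $\Gamma\ge c/\alpha$, use Theorem 5.1 with $y=y_0$, $t_0=r=0$, $d=1$, $m=0$ and $\gamma=\min\{1/2,|\psi_{y_0}(0)|\}$. $\square$

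## 6 Evaluation on the Three Losses

This section proves Theorem 3.2. Theorem 3.1 already gives every entry $c/\alpha$, the entry $C\alpha^{-2}$, and the squared-loss row. If $\Delta\ge2(R+1)$, clipping never occurs.

### 6.1 Clipped Least Squares

Let $\Delta<2(R+1)$. Choose $y=-\min\{1,\Delta/2\}$ and $t_0=y+\Delta/2\in[0,R)$. Fix $0<r\le\Delta$ with $t_0+r<R$. Then
$$\psi_y(t_0+r\bar s)=\Delta+r\bar s-r|\bar s|.$$

Take $d=4j+2$ and $m=2j+2$. For an even integer $S$,
$$\mathbb E_{s_1,s_2}\big[|s_1+s_2+S|\,s_1s_2\big]=\mathbb 1[S=0].$$
Averaging over the other $4j$ signs extracts the coefficient of $z^{2j}$ in $2^{-4j}(1-z)^{2j}(1+z)^{2j}$. Therefore
$$|\nu|=\frac rd\,2^{-4j}\binom{2j}j=\Theta(2^{-d/2}d^{-3/2}),\qquad J=\Theta(2^d/\sqrt d).$$

Choose the largest such $d$ with $\alpha\le c_0|\nu|/\sqrt d$, so that $\alpha=\Theta(2^{-d/2}d^{-2})$. Theorem 5.1 gives
$$\Gamma\ge cJ\ge c\,\alpha^{-2}/\log^{9/2}(1/\alpha).$$
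This argument needs only $P\ge\alpha^{-2}$ and $K\ge4\log_2(1/\alpha)$.

### 6.2 Logistic Regression

Both bounds use the classical identity
$$\tfrac12\tanh(t/2)=\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega.\tag{8}$$

**Upper bounds.** Truncate (8) at $W\ge1$ and expand the sine. This gives an $(A,\eta)$-approximation with
$$A=\tfrac12+\int_0^W\frac{\sinh R\omega}{\sinh\pi\omega}\,d\omega,\qquad\eta=O(e^{-\pi W}).$$
Apply Theorem 4.1 with the following choices.

- For $R<\pi$, take $W=\infty$, so that $A=O(1)$.
- For $R=\pi$, take $W=\log(1/\alpha)$, so that $A=\frac12+W$.
- For $R>\pi$, take $W=\log(1/\alpha)/(R+\pi)$. Both $A/\alpha$ and $\eta^2/\alpha^2$ are then $O(\alpha^{-2R/(R+\pi)})$.

**Lower bound.** We claim that $\Gamma\ge\alpha^{-p}$ for all small $\alpha$ whenever $p>1$ and
$$\sin^p\vartheta+\cos^p\vartheta>e^{p\pi\vartheta/R}\quad\text{for some }\vartheta\in(0,\pi/2).\tag{9}$$

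Fix $r<R$ so that (9) holds with $r$ in place of $R$. Take $t_0=0$ and odd $d,m$, and let $g(t)=\sin^mt\,\cos^{d-m}t$. Since $\mathbb E[e^{it\sum_js_j}s_1\cdots s_m]=i^mg(t)$, identity (8) gives
$$|\nu|=\frac dr\Big|\int_0^\infty\frac{g(t)}{\sinh(\pi dt/r)}\,dt\Big|.$$
Here $g\ge0$ on $[0,\pi]$ and $g(t+\pi)=-g(t)$. Shifting $t$ by $\pi$ multiplies the denominator by at least $e^{\pi^2d/r}$, which exceeds $2$ for large $d$. The alternating series is thus at least half its first term, and
$$|\nu|\ge\frac dr\int_\vartheta^{\vartheta+1/d}g(t)e^{-\pi dt/r}\,dt.$$

Let $m/d\to\kappa=\sin^p\vartheta/(\sin^p\vartheta+\cos^p\vartheta)$. Then $\frac1d\log J\to H(\kappa)$, the binary entropy in nats. Hence
$$\begin{aligned}\frac1d\log(J|\nu|^p)&\ge H(\kappa)+p\kappa\log\sin\vartheta+p(1-\kappa)\log\cos\vartheta-\frac{p\pi\vartheta}r-o(1)\\&=\log(\sin^p\vartheta+\cos^p\vartheta)-\frac{p\pi\vartheta}r-o(1).\end{aligned}$$
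This exceeds a positive constant for all large odd $d$. Between consecutive odd $d$, $\log J$ changes by $o(d)$. So the intervals of Corollary 5.2 overlap and cover all small $\alpha$, which proves the claim.

It remains to verify (9).

- If $R>\pi$, the inequality holds at $p=1$ for small $\vartheta$, as one sees by comparing derivatives at zero.
- It holds at $p=2R/(R+2\pi)$ and $\vartheta=\pi/6$. Here $1-p/2=p\pi/R$, and Jensen's inequality gives $\log(\sin^p\vartheta+\cos^p\vartheta)\ge(1-p/2)H(1/4)$. Finally, $H(1/4)>0.56>\pi/6$.

By continuity, both cases persist for slightly larger $p$. This completes the proof of Theorem 3.2. $\square$

## 7 Additional Related Work

**Private Fair Optimization.** Reductions from fair learning to weighted loss minimization appear in Alabi et al. (2018) and Agarwal et al. (2019). Alabi (2019) and Zhou & Bassily (2024) give private algorithms for one fixed group objective.

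**Answering Many Queries.** Kasiviswanathan et al. (2013) give reconstruction attacks on many released regression estimates. Bun et al. (2014) prove lower bounds of the form $\tilde\Omega(\sqrt P/\alpha^2)$ for rich families of counting queries. Our bounds fix one link, normalize features in $\ell_2$, and vary only the group weights. Inequality (4) follows the dual-certificate idea of Ullman (2015). Lemma A.1 is a second-moment form of the fingerprinting and score-attack arguments of Bun et al. (2014) and Cai et al. (2021).

**Spectra and Polynomial Approximation.** The closest precedent for our probes is Li et al. (2020). They use the spectrum of $|\langle s,a\rangle|^q$ on a cube of logarithmic dimension to prove space lower bounds for subspace sketches when $q$ is not an even integer. Polynomial approximation is used for privacy by Thaler et al. (2012) and Zhang et al. (2012), and for learning with sigmoids by Shalev-Shwartz et al. (2011). Our algorithm combines it with private PCA (Dwork et al., 2014), the factorization mechanism (see Edmonds et al., 2020), and small synthetic databases (Blum et al., 2008).

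## 8 Conclusion

For norm-constrained models in high dimension, with at least logarithmically many groups, the sample size for one model extends to the whole Lagrangian grid for least squares and for logistic regression with $R<\pi$. No algorithm achieves this for clipped least squares or for logistic regression with $R>\pi$.

Several questions remain. We have not determined the exact logistic exponent above $\pi$, or whether the logarithm at $R=\pi$ is needed. Our algorithm does not run in polynomial time. Our lower bounds do not address a constant number of groups, dimension below $\alpha^{-2}$, or models allowed to leave the ball.

## A Helper Lemma for Section 5

**Lemma A.1.** *In model (2), let $\hat Z$ be an $(\epsilon,\delta)$-DP function of the records $(s_i,w_i)$, with $\epsilon\le1$ and $\|\hat Z\|_F^2\le R^2/J$. Then $T=\langle\hat Z,Z\rangle$ satisfies*
$$\mathbb ET^2\le R^2+2N\delta R^2D+\frac{3\epsilon NR}J\sqrt{\mathbb ET^2}.$$
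*Under $\rho$-zCDP, the same holds with $\epsilon=\sqrt\rho$ and $\delta=0$.*

*Proof.* Condition on the records and on $\hat Z$. The conditional law of $Z$ is Gaussian, and the gradient of its log-density is $-Z+\sum_i\chi(s_i)\xi_i^T$. Integrating $T$ by parts in the direction $\hat Z$ gives
$$\mathbb ET^2=\mathbb E\|\hat Z\|_F^2+\sum_{i=1}^N\mathbb EX_i,\qquad X_i=\langle\hat Z,Z\rangle\,\chi(s_i)^T\hat Z\xi_i.\tag{10}$$

Let $\hat Z'$ be the output when record $i$ is redrawn independently given $Z$. Define $X_i'$ by replacing $\hat Z$ with $\hat Z'$ in $X_i$. The pair $(Z,\hat Z')$ has the law of $(Z,\hat Z)$ and is independent of $(s_i,\xi_i)$. By (1),
$$\mathbb EX_i'=0,\qquad\mathbb EX_i'^2=\frac1J\,\mathbb E\big[T^2\|\hat Z\|_F^2\big]\le\frac{R^2}{J^2}\,\mathbb ET^2.$$

Now condition on everything except the algorithm's coins. Under zCDP, the two output laws have $\chi^2$-divergence at most $e^{2\rho}-1\le9\rho$. Applying Cauchy–Schwarz and averaging gives $\mathbb EX_i\le3\sqrt{\rho\,\mathbb EX_i'^2}$.

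Under $(\epsilon,\delta)$-DP, both variables are bounded in absolute value by $M=(R^2/J)\|Z\|_F\|\xi_i\|$, and $\mathbb EM\le R^2D$. Applying the privacy inequality to positive and negative parts gives
$$\mathbb EX_i\le\mathbb EX_i'+(e^\epsilon-1)\mathbb E|X_i'|+2\delta\,\mathbb EM.$$
Substitute either bound into (10). $\square$

## B Proof of Lemma 3.4

We use three classical facts.

**Fact B.1** (Coppersmith & Rivlin, 1992). *There is an absolute constant $C$ with the following property. A real polynomial of degree at most $k\le\ell$ that is bounded by $1$ at $\ell+1$ equally spaced points is bounded by $Ce^{Ck^2/\ell}$ between the first and the last.*

**Fact B.2** (Bernstein). *A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $\sigma^k$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\sigma>1$.*

**Fact B.3** (two-constants theorem; see Ransford, 1995). *Let $\Omega\ni0$ be a bounded convex domain in $\mathbb C$, and let $I\subset\Omega$ be a nondegenerate closed segment. There is $\omega\in(0,1)$ such that every bounded holomorphic $G$ on $\Omega$ satisfies $|G(0)|\le(\max_I|G|)^\omega(\sup_\Omega|G|)^{1-\omega}$.*

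### Part (a)

Suppose $\psi_y$ is not analytic at $t_0\in(-R,R)$. Fix $r>0$ with $|t_0|+r<R$, and put $F(z)=\psi_y(t_0+rz)$. Choose $q\in(p,2)$ and a small $\kappa>0$, and let $h=\sqrt{(2/q-1)\kappa/8}$.

Call a level $m$ *middle* if $\kappa d\le m\le(1-\kappa)d$. Middle levels have $J\ge2^{\kappa d}$. If infinitely many $d$ have a middle level with $|\nu|\ge J^{-1/q}$, then $J|\nu|^p\ge J^{1-p/q}$ and the link is $p$-hard. We assume otherwise and show that $F$ is analytic at zero.

For all large $d$, the Fourier weight of $F(\bar s)$ on the middle levels is
$$\sum_{m\text{ middle}}J\nu^2\le(d+1)2^{-(2/q-1)\kappa d}\le e^{-4h^2d}.$$

Let $d$ be a large power of two, and let $z\in\frac4d\mathbb Z\cap[-h,h]$. If $\bar s=z$, then $\prod_js_j=1$, so the elementary symmetric polynomials of degrees $m$ and $d-m$ agree at $s$. On the cube, the one of degree $m$ is a polynomial of degree $m$ in $\bar s$. At these points, the non-middle part of $F(\bar s)$ therefore equals $Q_d(z)$ for a polynomial $Q_d$ of degree at most $\kappa d$.

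The middle part depends only on $\bar s$, and
$$\Pr[\bar s=z]\ge e^{-z^2d}/(d+1)\ge e^{-2h^2d}.$$
By Parseval's identity, $|F(z)-Q_d(z)|\le e^{-h^2d}$ on this grid.

Thus $Q_{2d}-Q_d$ has degree at most $2\kappa d$ and is bounded by $2e^{-h^2d}$ on the grid. The grid has at least $hd/4+1$ points, and its span contains $[-h/2,h/2]$. Since $h=\Theta(\sqrt\kappa)$, Fact B.1 applies for small $\kappa$ and gives
$$\max_{[-h/2,h/2]}|Q_{2d}-Q_d|\le C\exp(C\kappa^2d/h-h^2d)\le Ce^{-h^2d/2}.$$

Apply Fact B.2 on this interval with $\sigma=e^{h^2/(8\kappa)}$. It gives $|Q_{2d}-Q_d|\le Ce^{-h^2d/4}$ inside a fixed ellipse. So $Q_{2^j}$ converges uniformly there to a holomorphic function. The limit equals $F$ at the dyadic rationals of $[-h/2,h/2]$, and hence on the whole interval. This contradicts the choice of $t_0$. $\square$

### Part (b)

By part (a), we may assume that $\psi=\psi_y$ is real-analytic on $(-R,R)$. Its Taylor series at zero then has radius $\varrho\in(0,R)$. Fix $\varrho<r_1<r_2<R$. Choose $0<h<\varrho/2$ so that $\psi$ is holomorphic and bounded within distance $2h$ of $[-r_2,r_2]$. Let $\Omega$ be the open $h$-neighborhood of that segment.

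Take $t_0=0$, and let
$$Y=\frac1d(U_1+\dots+U_m+s_{m+1}+\dots+s_d),$$
where the $U_j$ are independent and uniform on $[-1,1]$. Applying $\mathbb E[s_jf(s_j)]=\mathbb Ef'(U_j)$ a total of $m$ times gives
$$\nu=m!\,(r/d)^mG(r),\qquad G(r)=\frac1{m!}\,\mathbb E\,\psi^{(m)}(rY).$$
The function $G$ is holomorphic on $\Omega$, and $G(0)$ is the $m$-th Taylor coefficient of $\psi$.

There is a constant $C_0$ such that, for each $\iota\in(0,1/2)$,
$$|\psi^{(m)}(z)|/m!\le C_\iota\,\varrho^{-m}e^{\iota m+C_0m|z|}\qquad(z\in\Omega).$$
For $|z|\le h/2$, this is Cauchy's estimate with radius $\varrho e^{-\iota}-|z|$. For other $z$, use radius $h$ and take $C_0\ge(2/h)\log(\varrho/h)$.

Hoeffding's lemma gives $\mathbb Ee^{t|Y|}\le2e^{t^2/(2d)}$. If $d=\ell m$ for an integer $\ell$ that is large in terms of $\iota$, then
$$\sup_\Omega|G|\le2C_\iota\,\varrho^{-m}e^{2\iota m}.$$
By the Cauchy–Hadamard formula, $|G(0)|\ge\varrho^{-m}e^{-\iota m}$ for infinitely many $m$. For these $m$, Fact B.3 gives $r\in[r_1,r_2]$ with $|G(r)|\ge c_\iota\varrho^{-m}e^{-3\iota m/\omega}$, where $\omega$ does not depend on $\iota$ or $\ell$.

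Since $\binom dm\,m!/d^m\ge(1-1/\ell)^m$,
$$J|\nu|\ge c_\iota\Big(\frac{r_1}\varrho\,(1-1/\ell)\,e^{-3\iota/\omega}\Big)^m.$$
Choose $\iota$ small and then $\ell$ large, so that the base exceeds one. Then, for some $\zeta>0$, we have $J|\nu|\ge e^{2\zeta d}$ for infinitely many $d$. Because $J\le2^d$, for $p>1$ close enough to one,
$$J|\nu|^p=(J|\nu|)^pJ^{1-p}\ge e^{\zeta d}.$$
All these probes have margin $1-r_2/R$. $\square$
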